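# Asymptotic normality of intrinsic wavelet estimators of SPD matrices beyond flat geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs, Rademacher and von Sachs proved asymptotic normality of the average-interpolation wavelet estimator of a curve of symmetric positive definite (SPD) matrices under the flat log-Euclidean metric. We extend their theorem to every complete analytic metric of bounded nonpositive curvature, in particular to the affine-invariant metric. The result holds at all interior points and needs only uniformly integrable second moments. With third moments we obtain the optimal rate of normal approximation. Curvature changes both the centre and the covariance of the limit. We identify the two, give a criterion for nondegeneracy, and construct asymptotic and bootstrap confidence sets. We also disprove a conjecture of the same authors on the variance constant.

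## 1. Introduction

This paper develops inference for intrinsic wavelet estimators of SPD-valued curves when the space of matrices is curved. These estimators average the data by repeatedly taking geodesic midpoints, and return to the sampling scale by average-interpolation (AI). They go back to Donoho (1993) and Rahman et al. (2005). Chau and von Sachs (2021) developed them for the affine-invariant metric, under which they are equivariant with respect to every linear change of coordinates.

The closest earlier work is Krebs, Rademacher and von Sachs (2022), abbreviated KRS. To avoid the difficulties caused by curvature, they use the log-Euclidean metric, for which the logarithm of the estimator is linear in the logarithms of the data. Their Theorem 4.4 gives a Gaussian limit at dyadic points under bounded moments of order $p>2$. Their Proposition 4.5 treats standardized linear functionals at other points, and their Theorem 5.2 validates a wild bootstrap for $p>4$.

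Under curvature each of the growing number of averaging and prediction steps is nonlinear. The first averaging steps act on raw noise, so their effect does not disappear in the limit. We prove the following.

- The estimator is asymptotically normal for all the metrics described above, with an identified covariance at every interior point (Theorem 4.1). This contains Theorem 4.4 of KRS and weakens its moment condition.
- The error of the normal approximation is $O(m^{-1/2})$, where $m$ is the local sample size (Theorem 4.2). KRS give no rate.
- A new prediction rule has the same approximation order as in flat space (Proposition 4.3). Confidence sets, including bootstrap sets, are valid without moments beyond the second (Theorem 5.1).
- The inequality $\kappa_N<1$ conjectured in Remark 4.7 of KRS fails for all large $N$ (Proposition 4.4).

For other estimators, limit theory on curved spaces is available. See Bhattacharya and Patrangenaru (2005) and Kendall and Le (2011) for Fréchet means, Yuan et al. (2012) for local polynomials, and Miyazaki and Im (2026) for bias-corrected pointwise and simultaneous inference in local Fréchet regression. These works linearize an estimating equation, which the midpoint pyramid does not have. We know of no earlier limit law for the wavelet estimator under a curved metric.

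We treat the pyramid as an approximately linear recursion. This idea is due to Wehr and Woo (2001) and Goldstein (2004), who study hierarchical sequences of identically distributed real variables. We also use Zolotarev's metric as in the contraction method (Neininger and Rüschendorf, 2004), and a quadratic iteration of Nash–Moser type. Comparing a nonlinear refinement scheme with a linear one is the proximity method of Wallner and Dyn (2005); see Grohs and Wallner (2012) for stability results. The main geometric ingredient here is a global bound on the nonlinearity of the midpoint in terms of the *product* of two independent displacements (Lemma 7.1).

Section 2 fixes the geometry and Section 3 describes the transform. Section 4 states the limit theorems, Section 5 treats confidence sets, and Section 6 concludes. The proofs are in the Supplement, Sections 7–9.

## 2. Preliminaries

Let $\mathcal M=Sym^+(d)$, of dimension $q$, carry a complete real-analytic Riemannian metric with sectional curvatures in $[-K_0,0]$. The log-Euclidean, log-Cholesky and affine-invariant metrics are examples. The proofs apply to any simply connected manifold with such a metric, hence also to Hermitian positive definite matrices.

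We write $\rho$ for the distance, $y\#z$ for the geodesic midpoint, and $W_1,W_2$ for the Wasserstein distances. A fixed analytic orthonormal frame identifies all tangent spaces with $\mathbb R^q$. In the log-Euclidean case we take a parallel frame, so that $\mathrm{Log}_ay=\log y-\log a$. A random point $Y$ with finite second moment has a unique Fréchet mean $\mathfrak b(Y)$, and $\mathbb E\,\mathrm{Log}_{\mathfrak b(Y)}Y=0$.

We use four standard facts.

- **(G1)** $\rho(y\#z,y'\#z')\le\frac12(\rho(y,y')+\rho(z,z'))$.
- **(G2)** $\mathrm{Log}_a$ is 1-Lipschitz.
- **(G3)** $\rho(\mathfrak b(Y),\mathfrak b(Y'))\le\mathbb E\rho(Y,Y')$ for every coupling, and $\rho(a,\mathfrak b(Y))\le|\mathbb E\,\mathrm{Log}_aY|$.
- **(G4)** For $a,a'$ in a fixed ball and all $y$, $|\mathrm{Log}_ay-\mathrm{Log}_{a'}y|\le C\rho(a,a')(1+\rho(a,y))$.

For (G1) and the first part of (G3), see Sturm (2003). Fact (G2) is Rauch's comparison theorem. The second part of (G3) holds because $a\mapsto\frac12\mathbb E\rho^2(a,Y)$ is 1-strongly convex with gradient $-\mathbb E\,\mathrm{Log}_aY$. Fact (G4) follows from the comparison bound $\|\mathrm{Hess}\,\frac12\rho^2(\cdot,y)\|\le1+\sqrt{K_0}\,\rho(\cdot,y)$ and the smoothness of the frame.

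## 3. The intrinsic AI wavelet transform under curvature

### 3.1 Pyramid centre and pyramid covariance

The midpoint pyramid of $n=2^J$ points $X_0,\dots,X_{n-1}$ is
$$M_{J,k}=X_k,\qquad M_{j,k}=M_{j+1,2k}\#M_{j+1,2k+1}.$$
By (G1), the top of a pyramid on $2^\ell$ points is $2^{-\ell}$-Lipschitz in each point.

**Proposition 3.1.** *Let $X\sim\nu$ have a finite second moment, and let $Y_\ell$ be the top of the pyramid on $2^\ell$ independent copies of $X$.*

*(a) The limits*
$$\beta(\nu)=\lim_{\ell\to\infty}\mathfrak b(Y_\ell),\qquad \Sigma(\nu)=\lim_{\ell\to\infty}2^\ell\,\mathrm{Cov}(\mathrm{Log}_{\mathfrak b(Y_\ell)}Y_\ell)$$
*exist, with errors $O(2^{-3\ell/2})$ and $O(2^{-\ell/2})$, uniformly over laws with bounded second moments. The map $\beta$ commutes with isometries and is 1-Lipschitz for $W_1$.*

*(b) If $\langle e,\mathrm{Log}_{\beta(\nu)}X\rangle$ is not almost surely constant, then $\langle e,\Sigma(\nu)e\rangle>0$. In particular, $\Sigma(\nu)$ is positive definite if $\nu$ has a density.*

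We call $\beta(\nu)$ the *pyramid centre* and $\Sigma(\nu)$ the *pyramid covariance*. For the log-Euclidean metric they equal $\exp\mathbb E\log X$ and $\mathrm{Cov}(\log X)$.

**Example 1 (affine-invariant signal plus noise).** Take the affine-invariant metric and $X=gWg^\top$, with $g$ invertible and $\mathbb E\rho^2(\mathrm{Id},W)<\infty$. In two standard cases the pyramid centre is the Fréchet mean.

If $\log W$ has a symmetric law, both centres of $W$ are fixed by the isometry $S\mapsto S^{-1}$, so both equal $\mathrm{Id}$. If the law of $W$ is invariant under orthogonal conjugation, as for Wishart noise, both centres are multiples of $\mathrm{Id}$. Both then have log-determinant $\mathbb E\log\det W$, because $\log\det$ is affine along geodesics.

The flat variance formula can fail even for symmetric noise. In that case nonpositive curvature and (G2) give, for an independent copy $Y_\ell'$,
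$$\mathbb E\rho^2(\mathrm{Id},Y_{\ell+1})\le\mathbb E\rho^2(\mathrm{Id},Y_\ell)-\tfrac14\mathbb E\rho^2(Y_\ell,Y'_\ell)\le\tfrac12\mathbb E\rho^2(\mathrm{Id},Y_\ell),$$
where $Y_\ell$ is built from $W$. If $d\ge2$ and $W$ has full support, the second inequality is strict for $\ell=0$, since $\log$ is not an isometry. Hence $\mathrm{tr}\,\Sigma<\mathrm{tr}\,\mathrm{Cov}(\log W)$.

**Example 2 (the centres can differ).** Keep this metric, let $d=2$, and put
$$H_0=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H_\pm=\frac14\begin{pmatrix}3&\pm\sqrt7\\\pm\sqrt7&-3\end{pmatrix}.$$
Let $X$ equal $e^{-8H_0},e^{8H_+},e^{8H_-}$ with probabilities $\frac37,\frac27,\frac27$. Then $\mathbb E\log X=0$, so $\mathfrak b(X)=\mathrm{Id}$.

The function $f(S)=\log S_{11}$ is Lipschitz and satisfies $f(A\#B)\le\frac12(f(A)+f(B))$. For $2\times2$ matrices of determinant one, $A\#B=(A+B)/\sqrt{\det(A+B)}$ (Bhatia, 2007, Chapter 4). Thus $f(e^{8H_+}\#e^{8H_-})\le\frac12\log7$, while $f(e^{-8H_0})=-8$ and $f(e^{8H_\pm})\le8$. Therefore
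$$f(\beta(\nu))=\lim_\ell\mathbb Ef(Y_\ell)\le\mathbb Ef(Y_1)\le\frac{-72+64+4\log7}{49}<0=f(\mathrm{Id}).$$
A general limit theorem therefore cannot be centred at the Fréchet mean of the observations. In particular, Proposition 3.1 of Chau and von Sachs (2021) needs an additional hypothesis, such as those in Example 1. We do not use their rates.

### 3.2 Prediction rules

Fix $N=2L+1$. The linear AI rule takes $y_{-L},\dots,y_L$, finds the polynomial of degree at most $N-1$ with mean $y_i$ on each $[i,i+1]$, and returns its means on $[0,\frac12]$ and $[\frac12,1]$.

**Definition 3.2.** A pair of measurable maps $\Pi_0,\Pi_1:\mathcal M^N\to\mathcal M$ is an *admissible rule* if it is analytic near the diagonal, $\Pi_e(y,\dots,y)=y$, and its differential at each diagonal point is the linear AI rule.

The weighted intrinsic averages of Chau and von Sachs (2021) are admissible by the implicit function theorem, taking the local solution near the diagonal. So is the log–exp construction of Rahman et al. (2005), which applies the linear rule in the tangent space at $y_0$.

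We add a third rule. For a Lipschitz curve $\gamma$ and an interval $I$, let $\mathrm{Ave}_I(\gamma)$ be the limit, as $p\to\infty$, of the top of the pyramid on $2^p$ equispaced samples of $\gamma$ in $I$. By (G1) the limit exists, the error is $O(2^{-p}|I|)$, and $\mathrm{Ave}_I$ is 1-Lipschitz for the uniform distance. For $y$ near the diagonal, find the small $\mathbb R^q$-valued polynomial $P$ of degree at most $N-1$ with
$$\mathrm{Ave}_{[i,i+1]}(\mathrm{Exp}_{y_0}P)=y_i,\qquad |i|\le L,$$
and set $\Pi^*_e(y)=\mathrm{Ave}_{[e/2,(e+1)/2]}(\mathrm{Exp}_{y_0}P)$. Away from the diagonal use the log–exp rule. For the log-Euclidean metric all three rules reduce to the linear rule of KRS.

**Proposition 3.3.** *The rule $\Pi^*$ is well defined and admissible. Let $c:[0,1]\to\mathcal M$ be $C^s$ for an integer $1\le s\le N$, and put $a_{j,k}=\mathrm{Ave}_{2^{-j}[k,k+1]}(c)$. If $\Pi=\Pi^*$, or if $\Pi$ is admissible and $s\le2$, then for large $j$ and $L\le k<2^j-L$,*
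$$\rho\big(\Pi_e(a_{j,k-L},\dots,a_{j,k+L}),\,a_{j+1,2k+e}\big)\le C2^{-js}.$$

### 3.3 Iterated refinement

The *window* at $k$ consists of the midpoints with indices $k-2L,\dots,k+2L$. It determines the predicted windows at $2k$ and $2k+1$ through maps $\mathcal T_0,\mathcal T_1$. For the linear rule these are matrices $E_0,E_1$ with row sums one.

Donoho (1993) shows that, for $N\ge3$, linear refinement of the Kronecker sequence converges uniformly to a continuous compactly supported function $\varphi$. For $N=1$ put $\varphi=\mathbb 1_{[0,1)}$. Consequently all products of $E_0$ and $E_1$ are uniformly bounded. Moreover, the differences between the rows of a product of length $p$ tend to zero uniformly as $p\to\infty$.

**Lemma 3.4.** *Fix an admissible rule and $o\in\mathcal M$. In normal coordinates at $o$, the compositions $F=\mathcal T_{e_p}\circ\dots\circ\mathcal T_{e_1}$ of all lengths have uniformly bounded first and second derivatives on a common neighbourhood of $0$. Also $F(0)=0$ and $DF(0)=E_{e_p}\cdots E_{e_1}$.*

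## 4. Wavelet regression for curves in $Sym^+(d)$

We observe independent $X_i\sim\nu_{i/n}$, $0\le i<n=2^J$. The target is $c(t)=\beta(\nu_t)$. Fix $x\in(0,1)$, put $\omega(\delta)=\sup_{|t-t'|\le\delta}W_1(\nu_t,\nu_{t'})$, and consider the following conditions.

- **(A1)** $\rho^2(\mathrm{Id},\cdot)$ is uniformly integrable under the laws $\nu_t$.
- **(A2)** $\sum_j\omega(2^{-j})<\infty$.
- **(A2′)** The metric is log-Euclidean, the rule is linear, and $\mathrm{Cov}(\log X_i)\to\mathcal C(x)$ as $i/n\to x$.
- **(L)** $\omega(\delta)\le C\delta$.

Write $\Sigma_x=\Sigma(\nu_x)$ under (A2) and $\Sigma_x=\mathcal C(x)$ under (A2′).

**Example 1, continued.** Let $\nu_t$ be the law of $g_tWg_t^\top$, where $t\mapsto g_t\in GL(d)$ is Lipschitz. Put $R=\rho(\mathrm{Id},W)$. The path $t\mapsto g_tWg_t^\top$ has speed at most $C\,\mathrm{cond}(W)^{1/2}\le Ce^R$ and stays within $R+C$ of $\mathrm{Id}$. Hence
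$$\sum_j\omega(2^{-j})\le C\,\mathbb E\sum_j\min(2^{-j}e^R,1+R)\le C\,\mathbb E(1+R)^2.$$
So a second moment alone gives (A1) and (A2). Condition (L) holds if $\mathbb E\,\mathrm{cond}(W)^{1/2}<\infty$. This covers Gaussian $\log W$ and Wishart noise with at least $d+2$ degrees of freedom.

**The estimator.** Compute the midpoints on a scale $J_0$, discard all finer wavelet coefficients, and apply an admissible rule $J-J_0$ times. Throughout,
$$h=2^{-J_0}\to0,\qquad m=nh\to\infty,\qquad x_n\to x.$$
Let $\widehat M_n$ be the resulting value at index $\lfloor nx_n\rfloor$. It is a function $F_n$ of the scale-$J_0$ window at $k_0=\lfloor x_n/h\rfloor$. Let $\overline M_n$ be the value of $F_n$ at the Fréchet means of the midpoints in this window. Under (A2′), $\overline M_n=\exp\mathbb E\log\widehat M_n$.

Let $w_{n,i}$, $|i|\le2L$, be the weights of the linear counterpart of $F_n$, and put
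$$\theta_n=x_n/h-k_0,\qquad\kappa_N(\theta)=\sum_i\varphi(\theta-i)^2,\qquad\widehat\kappa_n=\sum_iw_{n,i}^2.$$
By Section 3.3, $\widehat\kappa_n-\kappa_N(\theta_n)\to0$. Since the weights sum to one, $\widehat\kappa_n\ge1/(4L+1)$.

### 4.1 Asymptotics of the estimator

Set $T_n=\sqrt m\,\mathrm{Log}_{\overline M_n}\widehat M_n$.

**Theorem 4.1 (asymptotic normality).** *Assume (A1), and either (A2) or (A2′). Then*
$$\kappa_N(\theta_n)^{-1/2}\,T_n\Rightarrow\mathcal N(0,\Sigma_x).$$

At a fixed dyadic point, $\theta_n=0$ eventually, and $\kappa_N(0)$ is the constant $\kappa_N$ of KRS. Their assumptions imply (A1) and (A2′), so their Theorem 4.4 is a special case. The moment order two cannot be lowered: for $d=N=1$ and identically distributed data, the statement is the classical central limit theorem.

Let $d_{BL}$ denote the supremum of differences of expectations over 1-Lipschitz functions bounded by one.

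**Theorem 4.2 (rate).** *Assume (L), $\sup_t\int\rho^3(\mathrm{Id},\cdot)\,d\nu_t<\infty$, and that $\Sigma_x$ is positive definite. There are matrices $V_n=\kappa_N(\theta_n)\Sigma_x+o(1)$ such that*
$$d_{BL}\big(T_n,\mathcal N(0,V_n)\big)\le Cm^{-1/2}.$$

The order is optimal. For $d=N=1$ and $\log X_i=\pm1$ with equal probabilities, $T_n$ lies on a lattice of span $2m^{-1/2}$. The distance to this lattice is a test function giving a lower bound of order $m^{-1/2}$.

**Proposition 4.3 (bias).** *Assume (A1) and (L). Let $c$ be $C^s$ with $1\le s\le N$, and suppose that $\Pi=\Pi^*$ or $s\le2$. Then, for large $n$,*
$$\rho(\overline M_n,c(x_n))\le C(h^s+m^{-1}+n^{-1/2}).$$
*If $nh^{2s+1}\to0$, Theorem 4.1 holds with $c(x_n)$ in place of $\overline M_n$.*

With $\Pi^*$ and $h\asymp n^{-1/(2s+1)}$, the estimation error is therefore $O_P(n^{-s/(2s+1)})$, as in flat space.

KRS computed $\kappa_N(0)\approx0.69,\,0.79,\,0.85$ for $N=3,5,7$ and conjectured that these values stay below one.

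**Proposition 4.4.** $\liminf_{N\to\infty}\kappa_N(0)\ge2\log2>1$.

## 5. Confidence sets for the curve

By Example 1, the covariance of the raw residuals need not estimate $\Sigma_x$. We use an intermediate scale instead. Let $k=\lceil(J-J_0)/2\rceil$ and $B=m2^{-k}$. Denote by $M^{(1)},\dots,M^{(B)}$ the consecutive midpoints on scale $J-k$ from which $M_{J_0,k_0}$ is formed. Define
$$H_i=\mathrm{Log}_{\widehat M_n}M^{(2i)}-\mathrm{Log}_{\widehat M_n}M^{(2i-1)},\qquad\widehat\Sigma=\frac{2^k}B\sum_{i=1}^{B/2}H_iH_i^\top.$$
For the wild bootstrap, take i.i.d. multipliers $\varepsilon_i$ with mean zero and variance one, independent of the data, and set
$$T_n^*=(\widehat\kappa_n2^k/B)^{1/2}\sum_{i=1}^{B/2}\varepsilon_iH_i.$$
Let $r^*_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $|T_n^*|$.

**Theorem 5.1.** *Assume the conditions of Proposition 4.3, including $nh^{2s+1}\to0$, and let $\Sigma_x$ be positive definite. Then $\widehat\Sigma\to\Sigma_x$ in probability, and the conditional law of $\widehat\kappa_n^{-1/2}T_n^*$ converges weakly to $\mathcal N(0,\Sigma_x)$ in probability. Each of the sets*
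$$\Big\{S:\ \frac m{\widehat\kappa_n}\big|\widehat\Sigma^{-1/2}\mathrm{Log}_{\widehat M_n}S\big|^2\le\chi^2_{q,1-\alpha}\Big\},\qquad\Big\{S:\ \sqrt m\,\rho(\widehat M_n,S)\le r^*_{1-\alpha}\Big\}$$
*contains $c(x_n)$ with probability tending to $1-\alpha$.*

Neither set depends on the frame. KRS obtain almost sure convergence of their bootstrap under stronger moment assumptions. Convergence in probability suffices for coverage.

## 6. Conclusions

The midpoint wavelet estimator remains asymptotically normal under nonpositive curvature, with the moment order and the approximation rate of an ordinary sample mean. The mean and covariance of the noise are replaced by its pyramid centre and pyramid covariance. For symmetric and Wishart noise under the affine-invariant metric, the target is still the Fréchet mean.

The results are pointwise and concern interior points. We prove approximation order above two only for $\Pi^*$, and we have not studied finite-sample coverage numerically.

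# Supplement

## 7. Technical details on Section 3

### 7.1 One step of the pyramid

**Lemma 7.1.** *Let $a',a''$ lie in a fixed ball and put $\delta=\rho(a',a'')$. There are matrices $A',A''$ of norm at most one, within $C\delta$ of the identity, such that for all $u',u''\in\mathbb R^q$,*
$$\Psi:=\mathrm{Log}_{a'\#a''}(\mathrm{Exp}_{a'}u'\,\#\,\mathrm{Exp}_{a''}u'')=\tfrac12(A'u'+A''u'')+R,$$
*where, with $r=|u'|+|u''|$,*
$$|R|\le C(|u'||u''|+\delta r)(r\wedge1).$$
*Also $|\Psi|\le r/2$ and $|R|\le r$.*

*Proof.* Let $A'/2$ and $A''/2$ be the partial derivatives of $\Psi$ at the origin. Their norm bounds and the last two inequalities follow from (G1). When $a'=a''$ we have $\Psi(u,0)=\Psi(0,u)=u/2$, so both matrices are the identity. Smoothness gives the bound $C\delta$.

Suppose $r\le2$, and let $R_0$ be the remainder for the pair $(a',a')$. It vanishes if either argument is zero. In normal coordinates at $a'$, the geodesic from $u'$ to $u''$ has speed $O(r)$ and the Christoffel symbols along it are $O(r)$. Its acceleration, and hence $R_0$, is $O(r^3)$. The mixed second derivative of $R_0$ thus vanishes at the origin, and
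$$R_0(u',u'')=\int_0^1\!\!\int_0^1D_1D_2R_0(tu',t'u'')[u',u'']\,dt\,dt'=O(|u'||u''|r).$$
The difference $R-R_0$ vanishes to first order at the origin and has second derivatives $O(\delta)$. It is therefore $O(\delta r^2)$.

If $r>2$, assume by symmetry that $|u'|>1$. By (G1) the midpoint lies within $(\delta+|u''|)/2$ of $\mathrm{Exp}_{a'}(u'/2)$. Then (G2) and (G4) give $|\Psi-u'/2|\le|u''|/2+C\delta r$. Hence $|R|\le|u''|+C\delta r\le|u'||u''|+C\delta r$. ∎

Consider the model of Section 4 with bounded second moments. Identically distributed data correspond to $\omega=0$. A *node* $v=(j,k)$ has *height* $\ell=J-j$ and children $v',v''$. Put
$$b_v=\mathfrak b(M_v),\quad U_v=\mathrm{Log}_{b_v}M_v,\quad Z_v=2^{\ell/2}U_v,\quad S_v=2^\ell U_v,\quad\eta_\ell=2^{-\ell/2}+\omega(2^\ell/n).$$
By (G1) and (G3), all $b_v$ lie in a fixed ball. Coupling the observations below the two children gives
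$$\rho(b_{v'},b_{v''})\le\omega(2^\ell/n).\tag{7.1}$$

**Lemma 7.2.** *We have $\mathbb E|Z_v|^2\le C$ and*
$$\rho(b_v,b_{v'}\#b_{v''})\le C2^{-\ell}\eta_\ell.\tag{7.2}$$
*With the matrices of Lemma 7.1 at $(b_{v'},b_{v''})$,*
$$S_v=A'S_{v'}+A''S_{v''}+D_v,\qquad\mathbb E|D_v|\le C\eta_\ell,\qquad\|D_v\|_{L^2}\le C2^{\ell/2}\eta_\ell.\tag{7.3}$$
*If the third moments are bounded, then also*
$$\mathbb E\big[|D_v|(|S_{v'}|+|S_{v''}|+|D_v|)^2\big]\le C2^\ell\eta_\ell.\tag{7.4}$$

*Proof.* Reveal the $2^\ell$ observations below $v$ one at a time. By (G1) and (G2), the martingale differences of the centred vector $U_v$ satisfy $|\xi_i|\le2^{-\ell}(\rho(X_i,\mathrm{Id})+C)$. Hence $\mathbb E|U_v|^2\le C2^{-\ell}$.

Apply Lemma 7.1 to the independent vectors $u'=U_{v'}$ and $u''=U_{v''}$. Bounding $r\wedge1$ first by $1$ and then by $r$, we get
$$\|R\|_{L^2}\le C2^{-\ell/2}\eta_\ell,\qquad\mathbb E|R|\le C2^{-\ell}\eta_\ell.$$
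By independence, only second moments enter these bounds. Since $\mathbb E\Psi=\mathbb ER$, (G3) gives (7.2). By (G4),
$$|U_v-\Psi|\le C2^{-\ell}\eta_\ell(1+r).$$
As $D_v=2^\ell(R+U_v-\Psi)$, this proves (7.3).

For (7.4) we use Theorem 21.1 of Burkholder (1973). It states that if $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2t)\le C\Phi(t)$, then real martingale differences satisfy
$$\mathbb E\Phi\Big(\Big|\sum\xi_i\Big|\Big)\le C\,\mathbb E\Phi\Big(\Big(\sum\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\Big)^{1/2}\Big)+C\sum\mathbb E\Phi(|\xi_i|).$$
Apply this to each coordinate with $\Phi(t)=t^3(t\wedge1)$. Using $\Phi(t)\le t^4$ in the first term and $\Phi(t)\le t^3$ in the second gives $\mathbb E\Phi(|U_v|)\le C4^{-\ell}$. By Lemma 7.1,
$$|R|r^2\le C\big((|u''|+\delta)\Phi(|u'|)+(|u'|+\delta)\Phi(|u''|)\big),$$
so $\mathbb E[|R|r^2]\le C4^{-\ell}\eta_\ell$. Also $\mathbb E[(1+r)r^2]\le C2^{-\ell}$. Thus $\mathbb E[|D_v|r^2]\le C2^{-\ell}\eta_\ell$. Since $|S_{v'}|+|S_{v''}|+|D_v|\le C(1+2^\ell r)$, we obtain (7.4). ∎

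By (7.1) and (7.3), the error $Z_v-(Z_{v'}+Z_{v''})/\sqrt2$ has $L^2$-norm at most $C\eta_\ell$. These errors are centred, and those at a common height are independent. So if $v_1,v_2,\dots$ are the $2^{\ell-k}$ descendants of $v$ at height $k$, then
$$\Big\|Z_v-2^{-(\ell-k)/2}\sum_iZ_{v_i}\Big\|_{L^2}\le C\sum_{j=k+1}^\ell\eta_j\le C\Big(2^{-k/2}+\sum_{j\ge J-\ell}\omega(2^{-j})\Big).\tag{7.5}$$

### 7.2 Proof of Proposition 3.1

(a) Take $\omega=0$. By (7.2), consecutive Fréchet means differ by $O(2^{-3\ell/2})$. By (7.5), consecutive normalized covariances differ by $O(2^{-\ell/2})$. Both bounds are summable. Equivariance and the Lipschitz property hold for each $\mathfrak b(Y_\ell)$, the latter by (G1) and (G3), and pass to the limit.

(b) Put $o=\beta(\nu)$. By (a), Lemma 7.2 and (G4),
$$\mathbb E\rho(Y_j,o)\le C2^{-j/2},\qquad2^\ell\mathrm{Cov}(\mathrm{Log}_oY_\ell)\to\Sigma(\nu).$$
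Choose $y^+,y^-$ in the support of $\nu$ with $\langle e,\mathrm{Log}_oy^+-\mathrm{Log}_oy^-\rangle=4\epsilon>0$, where $|e|=1$. Let $\mathcal B$ be a ball about $o$, of radius at least one, containing both points.

Fix $k$ and take independent $Y_j'\sim Y_j$ for $j\ge k$. Define $y_k=y$ and $y_{j+1}=y_j\#Y_j'$, and let $o_j$ be the same sequence started at $o$. Put
$$d_j(y)=2^{j-k}(\mathrm{Log}_oy_j-\mathrm{Log}_oo_j),\qquad\Lambda=\sum_{j\ge k}\rho(Y_j',o).$$
Each $d_j$ is 1-Lipschitz and vanishes at $o$, and $d_k=\mathrm{Log}_o$.

The smooth function $Q(y,z)=\mathrm{Log}_o(y\#z)-\frac12(\mathrm{Log}_oy+\mathrm{Log}_oz)$ vanishes for $z=o$. So for $\rho(z,o)\le1$, the Lipschitz constant of $Q(\cdot,z)$ on $\mathcal B$ is at most $C\rho(z,o)$. If $y\in\mathcal B$ and $\Lambda\le1$, both sequences stay in $\mathcal B$. Since $\rho(y_j,o_j)\le C2^{k-j}$,
$$|d_{j+1}(y)-d_j(y)|=2^{j+1-k}|Q(y_j,Y'_j)-Q(o_j,Y_j')|\le C\rho(Y_j',o).$$
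Hence $|d_\ell(y)-\mathrm{Log}_oy|\le C\Lambda$ on $\mathcal B$. This bound is trivial when $\Lambda>1$.

The 1-Lipschitz function $f_\ell(y)=\langle e,\mathbb Ed_\ell(y)\rangle$ is therefore within $C2^{-k/2}$ of $\langle e,\mathrm{Log}_oy\rangle$ on $\mathcal B$. Fix $k$ so large that $f_\ell(y^+)-f_\ell(y^-)\ge3\epsilon$ for all $\ell\ge k$. By (G1), $Y_k$ falls within $\epsilon$ of $y^\pm$ with probabilities $p_\pm>0$. Thus $\mathrm{Var}f_\ell(Y_k)\ge\epsilon^2p_+p_-$.

Finally, $Y_\ell$ is a function of $2^{\ell-k}$ independent midpoints of height $k$. Given that one of them equals $y$, the conditional mean of $\langle e,\mathrm{Log}_oY_\ell\rangle$ is $2^{k-\ell}f_\ell(y)$ plus a constant. The centred conditional means are orthogonal projections onto mutually orthogonal subspaces. Bessel's inequality gives
$$2^\ell\,\mathrm{Var}\langle e,\mathrm{Log}_oY_\ell\rangle\ge2^k\,\mathrm{Var}f_\ell(Y_k)\ge2^k\epsilon^2p_+p_-.$$
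Let $\ell\to\infty$. ∎

### 7.3 Proof of Proposition 3.3

Fix $o\in\mathcal M$. The map $\mu_a(u,u')=\mathrm{Log}_a(\mathrm{Exp}_au\#\mathrm{Exp}_au')$ extends holomorphically in $(a,u,u')$ near $(o,0,0)$. It agrees with the arithmetic mean to first order along $u=u'$. So, also for complex arguments,
$$|\mu_a(u,u')-\tfrac12(u+u')|\le C|u-u'|^2.$$

Let $|I|\le1$, and let $P$ be a complex polynomial with $|P|,|P'|\le\epsilon$ on $I$. Form a finite pyramid of its samples using $\mu_a$. We claim that each entry belonging to a subinterval of length $t$ is within $\epsilon t$ of the arithmetic mean of its samples. If this holds for the two children, they differ by at most $3\epsilon t/2$. The error of the parent is then at most $\epsilon t/2+C(3\epsilon t/2)^2\le\epsilon t$ for small $\epsilon$. The claim follows by induction.

The tops of these pyramids are thus uniformly bounded holomorphic functions of $(a,P)$, and they converge at real points. By Montel's theorem and the identity theorem they converge locally uniformly. Hence $\mathrm{Log}_a\mathrm{Ave}_I(\mathrm{Exp}_aP)$ is analytic near $(o,0)$, and its derivative in $P$ at $0$ is $P\mapsto|I|^{-1}\int_IP$.

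The map $P\mapsto(\int_i^{i+1}P)_{|i|\le L}$ is an isomorphism on polynomials of degree at most $N-1$. By the analytic implicit function theorem, the polynomial defining $\Pi^*$ exists, is locally unique and is analytic in $y$. Differentiating at the diagonal gives the linear AI rule.

Now let $P^\circ$ be the Taylor polynomial of degree $s-1$ at $0$ of $t\mapsto\mathrm{Log}_{a_{j,k}}c(2^{-j}(k+t))$. On $[-L,L+1]$ it has size $O(2^{-j})$ and error $O(2^{-js})$. The averages of $\mathrm{Exp}_{a_{j,k}}P^\circ$ on the unit intervals and the two half intervals are therefore within $O(2^{-js})$ of $a_{j,k+i}$ and $a_{j+1,2k+e}$. The local inverse above is Lipschitz, uniformly along the compact curve. So the fitted polynomial is $P^\circ+O(2^{-js})$, which proves the bound for $\Pi^*$.

Any admissible rule agrees with $\Pi^*$ to first order on the diagonal. On these data the two differ by $O(2^{-2j})$, which covers $s\le2$. ∎

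### 7.4 Proof of Lemma 3.4

Extend $\mathcal T_0,\mathcal T_1$ holomorphically near $0$. Write $|z|=\max_i|z_i|$ and $\mathrm{osc}(z)=\max_{i,i'}|z_i-z_{i'}|$. By Section 3.3, there is $p_0$ such that each linear product of length $p_0$ contracts $\mathrm{osc}$ by a factor $1/4$.

A composition $\mathcal T$ of at most $p_0$ steps agrees to first order with its linear counterpart $E$ along the real diagonal, hence along the complex diagonal. For small $\epsilon_1$ and $|z|\le\epsilon_1$, it follows that
$$|\mathcal Tz-Ez|\le C\,\mathrm{osc}(z)^2,\qquad|\mathcal Tz-z|\le C\,\mathrm{osc}(z).$$
After decreasing $\epsilon_1$, we have $\mathrm{osc}(\mathcal Tz)\le\frac12\mathrm{osc}(z)$ for compositions of exactly $p_0$ steps.

By induction over blocks of $p_0$ steps, all iterates of a sufficiently small $z$ have norm at most $|z|+2C\,\mathrm{osc}(z)\le\epsilon_1$. All compositions are therefore holomorphic and uniformly bounded on one complex neighbourhood of $0$. Cauchy's estimates bound their derivatives on a smaller neighbourhood. The formula for $DF(0)$ is the chain rule. ∎

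## 8. Technical details on Section 4

### 8.1 Asymptotic normality and bias

Let $c_v$ be the midpoint at node $v$ computed from the points $c(i/n)$. For $v$ of height $\ell$ and any $k\le\ell$,
$$\rho(b_v,c_v)\le C\big(2^{-k}+\omega(2^k/n)\big).\tag{8.1}$$
To see this, first take $v$ of height $k$ with first design point $t$, and build $Y_k$ from $\nu_t$. Both $\rho(b_v,\mathfrak b(Y_k))$ and $\rho(c_v,c(t))$ are at most $\omega(2^k/n)$. By Proposition 3.1, $\rho(\mathfrak b(Y_k),c(t))\le C2^{-k}$. At each greater height $j$, the maximal error increases by at most $C2^{-j}$, by (G1) and (7.2). Summing gives (8.1).

**Lemma 8.1.** *Assume (A1) and (A2). Let $v=v_n$ be nodes whose heights tend to infinity and whose dyadic intervals shrink to $x$. Then $b_v\to c(x)$ and $W_2(Z_v,\mathcal N(0,\Sigma_x))\to0$. The same holds along subsequences.*

*Proof.* The first claim follows from (8.1) and the continuity of $c$.

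Continuity in $W_1$ and (A1) give $W_2(\nu_t,\nu_x)\to0$ as $t\to x$. Fix $k$. Couple the observations below $v$, independently, with variables of law $\nu_x$. By (G1)–(G4), the vectors $Z_{v_i}$ in (7.5) are then uniformly within $o(1)$ in $L^2$ of i.i.d. copies of $Z^{(k)}=2^{k/2}\mathrm{Log}_{\mathfrak b(Y_k)}Y_k$.

The differences are independent and centred, so their normalized sum is $o(1)$ in $L^2$. By the classical central limit theorem and convergence of second moments, the normalized sum in (7.5) converges in $W_2$ to $\mathcal N(0,\mathrm{Cov}\,Z^{(k)})$. Since $J-\ell\to\infty$, the right side of (7.5) has upper limit at most $C2^{-k/2}$. Let $k\to\infty$ and use Proposition 3.1. ∎

*Proof of Theorem 4.1.* Assume (A2). Index the nodes of the scale-$J_0$ window by $|i|\le2L$, and put
$$\Gamma_n(u)=\mathrm{Log}_{\overline M_n}F_n\big((\mathrm{Exp}_{b_i}u_i)_i\big).$$
All $b_i$ tend to $o=c(x)$. By Lemma 3.4, $\overline M_n\to o$ and, for large $n$, $\Gamma_n$ has uniformly bounded second derivatives on a fixed ball about $0$. Moreover $\Gamma_n(0)=0$ and
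$$Q_{n,i}:=\partial_i\Gamma_n(0)=w_{n,i}I_q+o(1).$$
Since $\mathbb E|U_i|^2\le C/m$, outside an event of probability $O(1/m)$ we have
$$\Big|T_n-\sum_iQ_{n,i}Z_i\Big|\le Cm^{-1/2}\sum_i|Z_i|^2.\tag{8.2}$$
The $Z_i$ are independent. By Lemma 8.1, they can be coupled within $o(1)$ in $L^2$ to independent $\mathcal N(0,\Sigma_x)$ vectors. The sum of these vectors with weights $w_{n,i}$ has law $\mathcal N(0,\widehat\kappa_n\Sigma_x)$, which proves the claim.

Under (A2′), $T_n$ is a sum of $(4L+1)m$ independent centred matrices $\log X_j-\mathbb E\log X_j$ with coefficients $w_{n,i}/\sqrt m$. Its covariance is $\widehat\kappa_n\mathcal C(x)+o(1)$, and (A1) gives Lindeberg's condition. ∎

*Proof of Proposition 4.3.* Use (8.1) with $k=\min(J-J_0,\lfloor J/2\rfloor)$. In the window this gives $\rho(b_v,c_v)\le C(m^{-1}+n^{-1/2})$. Also $c_v$ is within $C/n$ of the corresponding average $a_{J_0,\cdot}$.

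Let $z_j$ be the value at index $\lfloor nx_n\rfloor$ obtained by refining $(a_{j,k})_k$ from scale $j$ to scale $J$. All windows involved are close to $c(x)$, so Lemma 3.4 makes the refinement maps uniformly Lipschitz. Hence
$$\rho(\overline M_n,z_{J_0})\le C(m^{-1}+n^{-1/2}),\qquad\rho(z_j,z_{j+1})\le C2^{-js},$$
the second bound by Proposition 3.3. Sum over $j$ and use $\rho(z_J,c(x_n))\le C/n$. If $nh^{2s+1}\to0$, the total is $o(m^{-1/2})$, and (G4) allows the change of centre. ∎

### 8.2 Proof of Theorem 4.2

Put $\bar\ell=J-J_0$. Throughout, $v$ ranges over the window nodes and their descendants, and $n$ is large. Let $P_v$ be the law of $S_v$, let $G_v$ be the centred Gaussian law with the same covariance, and put $\Delta_v=P_v-G_v$.

For signed measures of total mass zero we use three norms:

- $\|\cdot\|_1$ is total variation.
- $\|\cdot\|_{\rm Lip}$ is the supremum of integrals of 1-Lipschitz functions.
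- $\|\cdot\|_\zeta$ is the supremum of integrals of $C^3$ functions $f$ with $\|D^3f\|\le1$ whose second-order Taylor polynomial at $0$ vanishes.

For $\Delta_v$ the Taylor condition is immaterial, because $\Delta_v$ annihilates polynomials of degree at most two. Our aim is to prove $\|\Delta_v\|_{\rm Lip}\le C$ at height $\bar\ell$.

*Step 1: a recursion for the laws.* By Lemma 8.1 and a subsequence argument, there are $\ell_1$ and $c_0>0$ such that $\mathrm{Cov}(S_v)\ge c_02^\ell I_q$ at all heights $\ell\ge\ell_1$. By (7.1), $A'$ and $A''$ are within $1/2$ of the identity.

Let $P',G',\Delta'$ be the images of $P_{v'},G_{v'},\Delta_{v'}$ under $A'$, and define $P'',G'',\Delta''$ likewise. For $\ell>\ell_1$ we claim that
$$\Delta_v=P'*P''-G'*G''+\mathcal E_v,\qquad\|\mathcal E_v\|_{\rm Lip}\le C\eta_\ell,\qquad\|\mathcal E_v\|_\zeta\le C2^\ell\eta_\ell.\tag{8.3}$$
For the part $P_v-P'*P''$ of $\mathcal E_v$, use (7.3) and (7.4), noting that $|Df(y)|\le|y|^2/2$ for the $\zeta$-test functions.

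For the Gaussian part, the same two bounds and Cauchy–Schwarz show that the covariances of $G_v$ and $G'*G''$ differ by at most $C2^{\ell/2}\eta_\ell$. Their eigenvalues are of order $2^\ell$, so their square roots differ by at most $C\eta_\ell$. Coupling both laws through one standard normal vector gives (8.3).

*Step 2: smooth test functions.* Write $P'*P''-G'*G''=\Delta'*P''+G'*\Delta''$. Since $\|A'\|,\|A''\|\le1$,
$$\|\Delta_v\|_\zeta\le\|\Delta_{v'}\|_\zeta+\|\Delta_{v''}\|_\zeta+C2^\ell\eta_\ell.$$
The norm is bounded at height $\ell_1$, and $\sum_{\ell\le J}\eta_\ell\le C$. Therefore $\|\Delta_v\|_\zeta\le C2^\ell$.

Convolution with $G'$ or $G''$ turns a function bounded by one into a function with third derivatives $O(2^{-3\ell/2})$. For a 1-Lipschitz function the third derivatives become $O(2^{-\ell})$. With $\mathcal H_v=\Delta'*G''+G'*\Delta''$, we obtain
$$\Delta_v=\Delta'*\Delta''+\mathcal H_v+\mathcal E_v,\qquad\|\mathcal H_v\|_1\le C2^{-\ell/2},\qquad\|\mathcal H_v\|_{\rm Lip}\le C.\tag{8.4}$$

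*Step 3: smoothed total variation.* For $1\le\ell\le\bar\ell$ put
$$\lambda_\ell=\min(\ell,J-\ell),\qquad r_\ell=1+\sum_{i=\ell}^{\bar\ell}\lambda_i^{-2}\le5,\qquad r_{\bar\ell+1}=1.$$
By (L), $\eta_\ell\le C2^{-\lambda_\ell/2}$. Fix a smooth $\chi$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $0<\sigma\le1$, define Schwartz kernels by their Fourier transforms
$$\widehat K_\ell(\xi)=\chi\big(\lambda_\ell^2(|\xi|/\sigma-r_{\ell+1})\big),\qquad\widehat K(\xi)=\chi(2|\xi|/\sigma-1).$$
Scaling and $q+2$ integrations by parts give, with $a=2q+4$,
$$\|K_\ell\|_1\le C\lambda_\ell^a,\qquad\|\nabla K_\ell\|_1\le C\sigma\lambda_\ell^a.$$
The norm $\|K\|_1$ does not depend on $\sigma$.

Both $\widehat K_\ell$ and $\widehat K$ are supported in the ball $|\xi|\le\sigma r_\ell$. On this ball $\widehat K_{\ell-1}=1$, and the transposes of $A'$ and $A''$ map the ball into itself. Consequently, $\Delta'*\Delta''*K_\ell$ and $\Delta'*\Delta''*K$ are unchanged if either or both of $\Delta_{v'},\Delta_{v''}$ are first convolved with $K_{\ell-1}$.

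Let $\tau_\ell$ be the maximum of $\|\Delta_v*K_\ell\|_1$ at height $\ell$. Use the preceding observation, (8.4), and the inequality $\|\mu*K_\ell\|_1\le\|\mu\|_{\rm Lip}\|\nabla K_\ell\|_1$. They give
$$\tau_\ell\le C_1\lambda_\ell^a\big(\tau_{\ell-1}^2+2^{-\lambda_\ell/2}\big),\qquad\ell_1<\ell\le\bar\ell,$$
with $C_1$ independent of $\sigma$ and $n$. Choose $\ell_0>\ell_1$ such that $\|K\|_12^{-\ell_0/3}\le\frac12$ and
$$C_1\lambda^a\big(2^{-2(\lambda-1)/3}+2^{-\lambda/2}\big)\le2^{-\lambda/3}\qquad\text{for all }\lambda\ge\ell_0.$$
For large $n$ we have $J_0,\bar\ell\ge\ell_0$. Then $\lambda_{\ell_0}=\ell_0$, and $\lambda_\ell\ge\ell_0$ for $\ell_0\le\ell\le\bar\ell$.

At height $\ell_0$ we have $\|\Delta_v\|_{\rm Lip}\le C2^{\ell_0/2}$. So we can fix $\sigma$, independently of $n$, such that $\tau_{\ell_0}\le2^{-\ell_0/3}$. Since $\lambda_{\ell-1}\ge\lambda_\ell-1$, induction yields
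$$\tau_\ell\le2^{-\lambda_\ell/3}\le2^{-\ell_0/3},\qquad\ell_0\le\ell\le\bar\ell.$$

*Step 4: Lipschitz test functions.* Let $\psi_\ell$ be the maximum of $\|\Delta_v\|_{\rm Lip}$ at height $\ell$. Since $\int K=1$, every 1-Lipschitz $f$ satisfies $|f-f*K|\le C/\sigma$. Hence
$$\|\Delta_v\|_{\rm Lip}\le\|\Delta_v*K\|_{\rm Lip}+C/\sigma.$$
Apply (8.4), inserting $K_{\ell-1}$ in just one factor of $\Delta'*\Delta''$. For $\ell>\ell_0$,
$$\psi_\ell\le\|K\|_1\tau_{\ell-1}\psi_{\ell-1}+C\le\tfrac12\psi_{\ell-1}+C.$$
Thus $\psi_{\bar\ell}\le C$.

After rescaling, each $Z_i$ in (8.2) is within $Cm^{-1/2}$ in $W_1$ of the centred Gaussian law with its covariance. The theorem follows from (8.2) and independence, with $V_n=\sum_iQ_{n,i}\mathrm{Cov}(Z_i)Q_{n,i}^\top$. Lemma 8.1 gives $V_n=\kappa_N(\theta_n)\Sigma_x+o(1)$. ∎

### 8.3 Proof of Proposition 4.4

Write the refinement equation as $\varphi(y)=\sum_k\hat c_k\varphi(2y-k)$, and put
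$$p(t)=\sum_k\varphi(k)e^{-\mathrm ikt},\qquad\mathsf m(t)=\tfrac12\sum_k\hat c_ke^{-\mathrm ikt}.$$
Then $p(0)=1$ and $p(2t)=\mathsf m(t)p(t)+\mathsf m(t+\pi)p(t+\pi)$.

Average-interpolation amounts to Lagrange interpolation of partial sums. Thus $a(t)=\frac12(1+e^{\mathrm it})\mathsf m(t)$ is the symbol of the $(N+1)$-point Deslauriers–Dubuc scheme (Donoho, 1993). This is the cosine polynomial of degree $N$ with $a(t)+a(t+\pi)=1$ and a zero of order $N+1$ at $\pi$. Its derivative has zeros of order $N$ at $0$ and $\pi$, so
$$1-a(t)=\gamma_N\int_0^t\sin^Nu\,du,\qquad\gamma_N=\Big(\int_0^\pi\sin^Nu\,du\Big)^{-1}=O(\sqrt N).$$

The function $D(t)=-\mathrm i(e^{\mathrm it}-1)p(t)$ satisfies $D(t)/t\to1$ as $t\to0$, and
$$D(2t)=2a(t)D(t)+2(1-a(t))D(t+\pi).$$
For $0<t<\pi/2$ it follows that
$$\Big|\frac{D(2t)}{2t}-\frac{D(t)}t\Big|\le2\|D\|_\infty\gamma_N\sin^Nt.$$

It suffices to consider subsequences along which $\kappa_N(0)$ is bounded. Along these, $\|D\|_\infty=O(\sqrt N)$ by Cauchy–Schwarz. Telescoping gives, for each $0<t<\pi$,
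$$|D(t)/t-1|\le CN\sum_{j\ge1}\sin^N(2^{-j}t)\to0.$$
Hence $|p(t)|\to t/(2\sin(t/2))$. By Parseval's identity and Fatou's lemma,
$$\liminf\kappa_N(0)\ge\frac1\pi\int_0^\pi\frac{t^2\,dt}{4\sin^2(t/2)}=2\log2.\qquad∎$$

## 9. Technical details on Section 5

*Proof of Theorem 5.1.* Let $b^{(i)},U^{(i)},Z^{(i)}$ belong to $M^{(i)}$. Apply Lemma 8.1 to the worst of these nodes for each $n$. It shows that $b^{(i)}\to o=c(x)$ uniformly. It also gives a coupling with i.i.d. $\mathcal N(0,\Sigma_x)$ vectors $\xi_i$ such that $\max_i\mathbb E|Z^{(i)}-\xi_i|^2\to0$. Since $B\to\infty$, in probability
$$\frac1B\sum_{i=1}^{B/2}(Z^{(2i)}-Z^{(2i-1)})(Z^{(2i)}-Z^{(2i-1)})^\top\to\Sigma_x,\qquad\frac1B\max_i|Z^{(i)}|^2\to0.\tag{9.1}$$
As $B\le2^k$, we also have $\max_i|U^{(i)}|\to0$ in probability.

The derivative of $u\mapsto\mathrm{Log}_y\mathrm{Exp}_bu$ tends to the identity as $(y,b,u)\to(o,o,0)$, and $\widehat M_n\to o$ in probability. Together with (7.1), (G2) and (L), this gives, uniformly in $i$,
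$$\big|2^{k/2}H_i-(Z^{(2i)}-Z^{(2i-1)})\big|\le o_P(1)\big(|Z^{(2i)}|+|Z^{(2i-1)}|\big)+C2^{3k/2}/n.$$
The last term is $O(m^{3/4}/n)=o(1)$. By (9.1), $\widehat\Sigma\to\Sigma_x$ and $2^kB^{-1}\max_i|H_i|^2\to0$ in probability.

These are the covariance and negligibility conditions of the Lindeberg–Feller theorem for $\widehat\kappa_n^{-1/2}T_n^*$, conditionally on the data. Its conditional law therefore converges as claimed. The distribution function of $|\mathcal N(0,\Sigma_x)|$ is continuous and strictly increasing on $[0,\infty)$. So $\widehat\kappa_n^{-1/2}r^*_{1-\alpha}$ converges in probability to its $(1-\alpha)$-quantile.

Finally, $\mathrm{Log}_yz=-\mathrm{Log}_zy+O(\rho^2(y,z))$ near $o$. Proposition 4.3 then gives
$$(m/\widehat\kappa_n)^{1/2}\,\mathrm{Log}_{\widehat M_n}c(x_n)\Rightarrow\mathcal N(0,\Sigma_x).$$
Both coverage statements follow from Slutsky's theorem. ∎
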